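# Acceleration from Subgradient Directions Alone under an Angle Condition in an Unknown Metric

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider minimization when only the direction of a subgradient is observed. We assume that, in some unknown Euclidean metric with elongation at most $\sigma$, this direction everywhere forms an angle of at most $\arccos(1/M)$ with the direction from the minimum point. No smoothness, convexity or growth condition is imposed. The classical dimension-free estimate is $O(\sigma^2)$ oracle calls per digit of accuracy. For every fixed $M>1$, we construct a deterministic multi-step method whose exponent is strictly less than 2. The method is given $M$, $\sigma$ and a bound on the initial distance, and it stores $\sigma^{o(1)}$ vectors. If the level surfaces are spheres of a norm within a factor $M$ of the metric, it needs $\sigma^{\gamma+o(1)}$ calls per digit, where $\gamma=\pi/(\pi-\arccos(1/M))$. If function values can be compared, the same estimate holds for convex functions whose level surfaces lie between balls of the metric centered at the minimum, with ratio of radii $M$. In these two cases, the exponent $\gamma$ is optimal for deterministic methods in high dimension, even when exact values and subgradients are available.

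**Keywords:** subgradient method; multi-step method; systems of inequalities; elongation of level surfaces; oracle complexity

**MSC:** 90C25; 90C30; 90C60

## 1. Introduction

The rate of the subgradient method has been linked to the shape of level surfaces since the work of Shor [1] and Goffin [2]. Suppose that the cosine of the angle between any subgradient at $x$ and the vector $x-x^*$ is at least $1/M$. Then normalized steps of geometrically decreasing length reach relative accuracy $\varepsilon$ in $O(M^2\ln(1/\varepsilon))$ iterations. This result uses only directions, and it does not depend on the dimension or on the growth of the function. Its weakness is sensitivity to scaling. A linear change of variables with condition number $\sigma$ multiplies the estimate by $\sigma^2$.

There are two classical remedies. Space dilation and cutting plane methods [1,3] make the dependence on $\sigma$ logarithmic, but their iteration counts grow with the dimension. The conjugate gradient method (CGM) [4] needs $O(\sigma\ln(1/\varepsilon))$ iterations in any dimension, but this estimate is for quadratic functions.

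Wolfe [5] and Lemaréchal [6] extended the CGM to non-smooth functions. Tovbis et al. [7] built a family of multi-step relaxation subgradient methods in which the direction solves a system of inequalities $(s,g)>0$. They proved convergence on strictly convex functions and equivalence to the CGM on quadratics. They also reported good performance on non-smooth functions with elongated level surfaces. This raises the question of whether a multi-step method can provably retain some of the advantage of the CGM when only the shape of the level surfaces is controlled.

For nearby function classes, acceleration is impossible. Gradient descent is optimal under the restricted secant inequality with an error bound [8], and convex functions with a quadratic upper bound admit no accelerated rate [9]. Acceleration from comparisons is known for smooth convex functions [10]. To our knowledge, no dimension-free exponent below 2 has been published for the problems considered here.

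The aim of this work is to obtain such an exponent from directions alone. Put

$$\gamma(M)=\frac{\pi}{\pi-\arccos(1/M)}. \tag{1}$$

This function increases from the CGM exponent $\gamma(1)=1$ to the subgradient exponent $\gamma(\infty)=2$. For example, $\gamma(\sqrt2)=4/3$ and $\gamma(2)=3/2$. For fixed $M>1$, we prove the following.

1. If the angle condition holds after an unknown linear change of variables with condition number at most $\sigma$, then $\sigma^{\gamma(M_*)+o(1)}$ directions per digit suffice, where $M_*=M(M+\sqrt{M^2-1})^2$.
2. For nearly ellipsoidal level surfaces, $M_*$ can be replaced by $M$, provided that the surfaces are spheres of a norm, or that they are convex and function values can be compared.
3. In high dimension, no deterministic method has an exponent below $\gamma(M)$.

The main difficulty is that momentum needs correctly weighted subgradients. The correct weight of a direction $g$ depends on the unobserved number $(g,x-x^*)$. We therefore use momentum only at very distant points, where the weights can be estimated. Such points say almost nothing about $x^*$, but they yield a crude substitute for the unknown metric. We then show that this substitute is enough to halve the distance to $x^*$ by solving a small number of systems of inequalities.

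Several tools come from earlier work. The design of multi-step iterations by conformal maps is classical [11], and Chebyshev iterations with relative errors were studied in [12]. The recurrence in Section 4 is closest to that of Yarotsky [13], who used maps with a corner, and their rational approximations, to accelerate stochastic gradient descent on quadratics. We use the product approximation of [14] and a small-gain argument [15]. Section 5 rests on James's observation that a superreflexive space contains no long triangular configurations [16]. A related termination argument for alternating best responses appears in [17]. The projection estimate in Section 6 is the argument of Helson and Szegő [18], and the resisting oracle follows [3].

Section 2 states the problem. Sections 3 and 4 construct two auxiliary procedures. Section 5 presents the minimization method and its convergence rate. Section 6 gives lower bounds, and Section 7 concludes.

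## 2. The Problem Formulation

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the standard scalar product and norm in $R^n$, $n\ge2$. For a symmetric positive definite matrix $H$, denote

$$\|v\|_H=(v,Hv)^{1/2},\qquad \|g\|_*=(g,H^{-1}g)^{1/2}.$$

The method is given a point $x_0$ and numbers $M>1$, $\sigma\ge3$, $R>0$. The point $x^*$ and the matrix $H$ are unknown and satisfy

$$\|x_0-x^*\|\le R,\qquad \lambda_{\max}(H)\le\sigma^2\lambda_{\min}(H). \tag{2}$$

At a query point $x$, the oracle returns a vector $g\ne0$ of arbitrary length. Its answers may depend on the history, and the answer at $x^*$ is unrestricted. We count oracle calls and use exact real arithmetic. Constants in $O(\cdot)$ depend only on $M$.

**Assumption 1.** *At every $x\ne x^*$, the answer satisfies*

$$(g,x-x^*)\ge M^{-1}\|g\|_*\|x-x^*\|_H. \tag{3}$$

For example, let $f(x)=F(A(x-x^*))$, where $F$ satisfies the classical angle condition about the origin and $A$ has condition number $\sigma$. Then (3) holds with $H=A^TA$. In general, the answers need not come from any function.

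We also consider two special cases.

**Assumption 2.** *There is a norm $\mathcal N$ with $M^{-1}\|v\|_H\le\mathcal N(v)\le\|v\|_H$. The answer at $x\ne x^*$ is a positive multiple of a subgradient of $\mathcal N(x-x^*)$.*

**Assumption 3.** *There is a function $f$ such that, for every $x\ne x^*$, the set $D(x)=\{y: f(y)\le f(x)\}$ lies between two $H$-balls with center $x^*$ and radii $r(x)>0$ and $Mr(x)$. The answer at $x$ satisfies $(g,y-x)\le0$ for all $y\in D(x)$. An oracle call may also be used to ask whether $f(y)\le f(x)$.*

Both assumptions imply (3). In the first case, a subgradient $g$ satisfies $\|g\|_*\le1$ and $(g,x-x^*)=\mathcal N(x-x^*)$. In the second, $(g,x-x^*)\ge r(x)\|g\|_*$ and $\|x-x^*\|_H\le Mr(x)$.

Assumption 3 covers every convex function with such level sets, whatever its growth, and every strictly increasing transformation of it. A polyhedral example of Assumption 2 is a multiple of $\|GAv\|_1$, where $G$ is a Gaussian matrix whose number of rows is a sufficiently large multiple of $n$. With high probability, one can take $M=2$ [19].

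Define

$$M_*=\begin{cases}M\left(M+\sqrt{M^2-1}\right)^2&\text{under Assumption 1},\\ M&\text{under Assumption 2 or 3}.\end{cases} \tag{4}$$

Below, $0<\eta\le\eta_0$, where $\eta_0\le1/2$ is a sufficiently small constant depending on $M$. We put $M_1=(1+\eta)M_*$ and fix a vector $p$ with $\|p\|=1$.

If $H$ were known, we could compute $Hv/\|v\|_H$ and $H^{-1}g/\|g\|_*$. The next two sections construct rough substitutes for these two maps.

## 3. Normalization of Directions in the Unknown Metric

Multiplying $H$ by a positive constant, with the corresponding change of $\mathcal N$ or $r$, preserves the assumptions. The following lemma fixes this constant for Sections 4 and 5.

**Lemma 1.** *Let one of Assumptions 1–3 hold. For a suitable normalization of $H$, there is a procedure that, for any $v\ne0$, returns a vector $U(v)$ with*

$$\|U(v)\|_*\le1,\qquad (U(v),v)\ge\|v\|_H/M_1. \tag{5}$$

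*It uses $O(\eta^{-1}\ln^2(\sigma/\eta))$ oracle calls and $O(1)$ stored vectors.*

**Proof of Lemma 1.** For $w\ne0$, let $g(w)$ be the answer at $x=x_0+tw$, where $t\|w\|=\sigma R/\xi$ and $0<\xi<1$. By (2),

$$(x-x^*)/t=w+d,\qquad \|d\|_H\le\xi\|w\|_H. \tag{6}$$

The parameter $\xi$ can be made arbitrarily small at no cost. We may assume that $\|v\|=1$.

*Case of Assumption 1.* By (3) and (6),

$$(g(w),w)\ge M_0^{-1}\|g(w)\|_*\|w\|_H,\qquad M_0^{-1}=(1-\xi)/M-\xi.$$

Put $q_0=\sqrt{1-M_0^{-2}}$ and $\Lambda=(1+q_0)/(1-q_0)$. As $\xi\to0$, we have $M_0\Lambda\to M_*$. Choose $\xi$ so small that $M_0\Lambda\le\sqrt{1+\eta}\,M_*$.

For any $t>0$, one call certifies one of the inequalities

$$\text{(a) } t\|v\|_H\le\sqrt\Lambda\,\|p\|_H,\qquad \text{(b) } \|p\|_H\le\sqrt\Lambda\,t\|v\|_H. \tag{7}$$

Indeed, put $a=p+tv$ and $b=p-tv$. If either vector is zero, both inequalities hold. Otherwise, suppose that $(g(a),b)\ge0$. In the metric $H$, the vector $H^{-1}g(a)$ forms an angle of at most $\arcsin q_0$ with $a$ and at most $\pi/2$ with $b$. Hence,

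$$\|p\|_H^2-t^2\|v\|_H^2=(a,Hb)\ge-q_0\|a\|_H\|b\|_H\ge-q_0\left(\|p\|_H^2+t^2\|v\|_H^2\right),$$

which is (7a). If $(g(a),b)<0$, the same argument with $-b$ gives (7b).

By (2), $t_-=1/\sigma$ satisfies (7a) and $t_+=\sigma$ satisfies (7b). Bisect in $\ln t$, preserving these properties, until $t_+\le\sqrt{1+\eta}\,t_-$. Return

$$U(v)=\frac{g(v)}{t_+(g(v),v)}.$$

Normalize $H$ by $\|p\|_H=M_0\sqrt\Lambda$. Then (7b) gives $\|U(v)\|_*\le M_0/(t_+\|v\|_H)\le1$, and (7a) gives $\|v\|_H\le M_0\Lambda/t_-\le M_1/t_+$. This proves (5).

*Case of Assumption 2.* Normalize so that $\mathcal N(p)=1$. Then $1/(M\sigma)\le\mathcal N(v)\le M\sigma$. Let $h>0$ be small and $\xi=h^2/(2M)$. For the analysis, scale each answer to be a subgradient. The computed quantities will not depend on this scaling. By (6),

$$|(g(w),y)|\le\mathcal N(y)\ \text{ for all } y,\qquad (g(w),w)\ge(1-h^2)\mathcal N(w). \tag{8}$$

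Changing the signs of $v$ and of the output if necessary, assume that $(g(p),v)\ge0$. For $t\ge0$, (8) gives $\mathcal N(p+tv)\ge1/2$, and therefore $t\mathcal N(v)\le3\mathcal N(p+tv)$.

Let $t_j=he^{jh}/(M\sigma)$, and let $J$ be the first index with $t_J\ge M\sigma/h$. Compute

$$w_j=p+t_jv,\qquad a_j=\frac{t_j(g(w_j),v)}{(g(w_j),w_j)},\qquad j=0,\dots,J.$$

Then $|a_j|\le6$, and (8) yields

$$1+(e^h-1)a_j\le\frac{\mathcal N(w_{j+1})}{(1-h^2)\mathcal N(w_j)},\qquad 1-(1-e^{-h})a_{j+1}\le\frac{\mathcal N(w_j)}{(1-h^2)\mathcal N(w_{j+1})}.$$

Thus $\ln\mathcal N(w_{j+1})-\ln\mathcal N(w_j)$ lies between $ha_j-O(h^2)$ and $ha_{j+1}+O(h^2)$. Also, $\mathcal N(w_0)=1+O(h)$ and $\mathcal N(w_J)=t_J\mathcal N(v)(1+O(h))$. Summing over $j$, we obtain

$$\ln\mathcal N(v)=h\sum_{j<J}a_j-\ln t_J+O(h\ln(\sigma/h)).$$

Take $h$ to be a sufficiently small constant multiple of $\eta/\ln(\sigma/\eta)$. Then $J=O(\eta^{-1}\ln^2(\sigma/\eta))$, and the last formula provides a number $\nu$ with $\mathcal N(v)/(1+\eta)\le\nu\le(1-h^2)\mathcal N(v)$. By (8), the vector $U(v)=\nu g(v)/(g(v),v)$ satisfies (5).

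*Case of Assumption 3.* Put $T=\sigma R/\xi$ and $y=x_0+Tp$. By (6),

$$\|x_0-x^*\|_H\le\frac{\xi}{1-\xi}\|y-x^*\|_H\le\frac{M\xi}{1-\xi}\,r(y).$$

For small $\xi$, the set $D(y)$ therefore lies between two $H$-balls with center $x_0$ whose radii have ratio $M_0=\sqrt{1+\eta}\,M$. Normalize $H$ so that the radii are $1$ and $M_0$. Since $y\in D(y)$ lies on a supporting hyperplane of this set, $1\le T\|p\|_H\le M_0$.

The point $x_0+tv$ belongs to $D(y)$ for $t_-=T/(\sigma M_0)$ and does not belong to it for $t_+=2\sigma M_0T$. Using comparisons with $f(y)$, bisect in $\ln t$ until $t_+\le\sqrt{1+\eta}\,t_-$. Let $g$ be the answer at $x_0+t_+v$. The level set of this point contains $D(y)$, so $t_+(g,v)\ge\|g\|_*$. Moreover, $t_-\|v\|_H\le M_0$. Hence, $U(v)=g/(t_+(g,v))$ satisfies (5). □

## 4. A Multi-Step Method for the Dual Problem

We first construct a recurrence that tolerates large relative errors in the energy norm. Let $0<\mu\le L$, $0<\vartheta<\pi/2$ and $0<\delta<1/2-\vartheta/\pi$. Put

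$$q=\sin\vartheta,\quad a=\mu(1-q),\quad b=L(1+q),\quad \alpha=e^{-\delta}(1-2\vartheta/\pi-2\delta).$$

Let $m$ be the least positive integer with $4e^{-(1+\alpha)m\delta}\le\delta^2a/b$. Put $w_0=e^{-m\delta}$ and $\rho=(1-w_0)/(1+w_0)$, and define

$$P(w)=\prod_{j=1}^m\frac{w+e^{-j\delta}}{w+e^{-(j-\alpha)\delta}},\qquad \omega(w)=\frac{wP(w)}{P(1)},$$

$$\Psi(\zeta)=\frac b\delta\cdot\frac{\omega(w_0)-\omega(w)}{1-\omega(w)},\qquad w=\frac{1-\zeta}{1+\zeta}.$$

We show below that $\omega(w_0)<1$. Thus $\Psi$ has a pole at $0$ and a zero at $\rho$. The recurrence is

$$z_k=z_0-\sum_{j<k}c_{k-j}g_j,\qquad \sum_{k\ge1}c_k\zeta^k=-\frac1{\Psi(\rho\zeta)}. \tag{9}$$

Since $\Psi$ is a real rational function of degree at most $m+1$, (9) can be run with $O(m)$ stored vectors.

**Lemma 2.** *Let $A$ be a symmetric operator with spectrum in $[\mu,L]$, let $N\ge1$, and suppose that*

$$\|g_k-A(z_k-z^*)\|_{A^{-1}}\le q\|z_k-z^*\|_A,\qquad 0\le k<N. \tag{10}$$

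*Then the sequence (9) satisfies*

$$\|z_N-z^*\|_A\le\frac{2e(N+1)\rho^N}{q(1-\rho)}\|z_0-z^*\|_A. \tag{11}$$

**Proof of Lemma 2.** Since $e^{-(j-\alpha)\delta}\le e^{-(j-1)\delta}$, telescoping gives $P(1)\ge1/2$ and $P(w_0)\le2P(0)=2w_0^\alpha$. Hence,

$$\omega(w_0)\le4w_0^{1+\alpha}\le\delta^2a/b. \tag{12}$$

For $y>0$, put $\phi(t)=1/(2\cosh(t-\ln y))$. This function has integral $\pi/2$ over the real line and changes by a factor of at most $e^\delta$ on any interval of length $\delta$. Therefore,

$$0\le\arg P(iy)=\sum_{j=1}^m\int_{-j\delta}^{-j\delta+\alpha\delta}\phi(t)\,dt\le\alpha e^\delta\frac\pi2.$$

By symmetry and the maximum principle, $|\arg P(w)|\le\alpha e^\delta\pi/2$ for $\operatorname{Re}w>0$. In this half-plane, we thus have

$$|\arg\omega(w)|\le\pi-\vartheta-\pi\delta. \tag{13}$$

Let $\lambda\in[\mu,L]$ and $|d-\lambda|\le q\lambda$. Then $a\le|d|\le b$ and $|\arg d|\le\vartheta$. The equality $\Psi(\zeta)=d$ would mean that

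$$-\omega(w)=\frac{\delta d}{b}\cdot\frac{1-b\omega(w_0)/(\delta d)}{1-\delta d/b}.$$

By (12), the argument of the right side is at most $\vartheta+2\arcsin\delta<\vartheta+\pi\delta$ in absolute value. For $|\zeta|<1$, this contradicts (13).

Consequently, $F_\lambda=q\lambda/(\Psi-\lambda)$ is holomorphic in the unit disk, with $|F_\lambda|<1$, $F_\lambda(0)=0$ and $F_\lambda(\rho)=-q$. The Schwarz lemma and the maximum principle give

$$|F_\lambda(\zeta)|\le|\zeta|,\qquad \left|\frac{F_\lambda(\zeta)+q}{\rho-\zeta}\right|\le\frac2{1-\rho}. \tag{14}$$

Continue (9) with $g_k=A(z_k-z^*)$ for $k\ge N$. Put $y_k=A^{1/2}(z_k-z^*)$ and

$$Y(\zeta)=\sum_{k\ge0}y_k(\zeta/\rho)^k,\qquad W(\zeta)=\sum_{k<N}(A^{-1/2}g_k-y_k)(\zeta/\rho)^k.$$

In terms of power series, (9) reads $Y=\rho y_0/(\rho-\zeta)+A(Y+W)/\Psi$. Let $F_A=qA(\Psi I-A)^{-1}$. Solving for $Y$, we obtain

$$Y=\frac\rho q\cdot\frac{F_A+qI}{\rho-\zeta}\,y_0+\frac1qF_AW.$$

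In particular, $Y$ is holomorphic in the unit disk. Let $\|\cdot\|_r$ be the root mean square norm on the circle $|\zeta|=r<1$. By (10) and Parseval's identity, $\|W\|_r\le q\|Y\|_r$. Now (14) implies

$$\|Y\|_r\le\frac{2\|y_0\|}{q(1-\rho)}+r\|Y\|_r.$$

Since $\|y_N\|(r/\rho)^N\le\|Y\|_r$, the choice $r=N/(N+1)$ proves (11). □

We apply this recurrence to the minimization of $\|z\|_H$ on a hyperplane. Write $\nu(z)=(U(z),z)$, so that $\|z\|_H/M_1\le\nu(z)\le\|z\|_H$. Compute $\nu_p=\nu(p)$ once. Choose the parameters

$$q=\sqrt{\frac{1-M_1^{-2}}{1-\eta}},\qquad\delta=\eta,\qquad L/\mu=2\sigma^2. \tag{15}$$

Let $N$ be the least positive integer for which the factor in (11) is at most $1/\sigma$.

**Algorithm 1:** $Z(g)$.

**Input:** a vector $g$.
**Output:** a vector $Z(g)$.

1. If $g=0$, return $0$. Otherwise, let $\Pi$ be the orthogonal projector onto $g^\perp$.
2. For each $L=2^j\nu_p^2$, $j=0,\dots,\lceil2\log_2(\sigma M_1)\rceil$, perform $N$ steps of (9) with $z_0=g/\|g\|^2$ and $g_k=\nu(z_k)\Pi U(z_k)$.
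3. Among all the points $z_0,\dots,z_N$ of all the runs, select a point $z$ with the least $\nu(z)$. Return $z/(M_1\nu(z))$.

**Lemma 3.** *Let $B=M_1/\sqrt\eta$. Algorithm 1 returns a vector with*

$$\|Z(g)\|_H\le1,\qquad (g,Z(g))\ge\|g\|_*/B. \tag{16}$$

*It uses at most $\sigma^{\gamma(M_*)+O(\eta)}(\eta^{-1}\ln\sigma)^{O(1)}$ oracle calls and $O(\eta^{-1}\ln(\sigma/\eta))$ stored vectors.*

**Proof of Lemma 3.** Let $g\ne0$. All iterates lie on the hyperplane $(g,z)=1$. The point of least $H$-norm on it is $z^*=H^{-1}g/\|g\|_*^2$, and on this hyperplane

$$\|z\|_H^2=\|z-z^*\|_H^2+\|z^*\|_H^2,\qquad\|z^*\|_H=1/\|g\|_*. \tag{17}$$

By (2), $\|z_0\|_H\le\sigma\|z^*\|_H$ and $\nu_p^2\le\lambda_{\max}(H)\le\sigma^2M_1^2\nu_p^2$. Thus, for one of the runs, the spectrum of $H$ lies in $[\mu,L]$. The same is then true of the restriction $A$ of $\Pi H$ to $g^\perp$. Consider this run.

From (5), we have

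$$\|\nu(z)U(z)-Hz\|_*^2\le\|z\|_H^2-\nu(z)^2\le(1-M_1^{-2})\|z\|_H^2. \tag{18}$$

Furthermore, $\Pi Hz=A(z-z^*)$ on the hyperplane, and $\|\Pi w\|_{A^{-1}}\le\|w\|_*$ for every $w$.

Suppose that $\|z_k\|_H^2\ge\|z^*\|_H^2/\eta$ for all $k<N$. Then (15), (17) and (18) imply (10). Lemma 2 gives $\|z_N-z^*\|_H\le\|z^*\|_H$, so $\|z_N\|_H^2\le2\|z^*\|_H^2$. In all cases, some iterate therefore has $H$-norm at most $\|z^*\|_H/\sqrt\eta$. The selected point satisfies $\nu(z)\le1/(\sqrt\eta\,\|g\|_*)$, which proves (16).

It remains to count the calls. We have $\vartheta=\arccos(1/M_*)+O(\eta)$, and hence $2/(1+\alpha)=\gamma(M_*)+O(\eta)$. By the choice of $m$,

$$w_0^{-1}\le e^\delta\left(\frac{4b}{\delta^2a}\right)^{1/(1+\alpha)}=O\left(\eta^{-2}\sigma^{\gamma(M_*)+O(\eta)}\right),\qquad m=O(\eta^{-1}\ln(\sigma/\eta)).$$

Since $\rho\le e^{-2w_0}$ and $1-\rho\ge w_0$, we have $N=O(w_0^{-1}\ln(\sigma/w_0))$. There are $O(\ln\sigma)$ runs, and Lemma 1 bounds the cost of each step. □

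## 5. The Minimization Method

The vector $Z(g)$ may be almost orthogonal to $H^{-1}g$ in the metric $H$, so a single step along it need not approach $x^*$. Instead, we alternate two operations. The first combines oracle answers into a vector on which none of the directions found so far is significantly positive. The second finds a new direction that is positive on all these combined vectors.

Both operations use the exponential weights rule [20] (Theorem 2.2). This rule chooses probability vectors $c^1,\dots,c^T\in R^{k+1}$ successively, and it sees a loss vector $\ell^t\in[-1,1]^{k+1}$ after choosing $c^t$. For any losses, it guarantees

$$\frac1T\sum_t(c^t,\ell^t)\le\min_j\frac1T\sum_t\ell_j^t+\sqrt{\frac{2\ln(k+1)}T}. \tag{19}$$

Put $\beta=1/(8MB^2)$ and $\tau=4/\beta$.

**Algorithm 2:** halving the distance.

**Input:** a point $y$ and a number $\Delta>0$ with $\|y-x^*\|_H\le\Delta$.
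**Output:** a point $y^+$.

1. Set $k=0$ and $s_0=0$.
2. Set $T=\lceil2\tau^2\beta^{-2}\ln(k+2)\rceil$ and $y_j=y-\tau\Delta s_j$ for $j=0,\dots,k$.
3. Run the exponential weights rule for $T$ steps. At step $t$, obtain the oracle answer $g^t$ at $x^t=\sum_jc_j^ty_j$, and put
$$v^t=\frac{g^t}{B(g^t,Z(g^t))},\qquad \ell_j^t=-(v^t,s_j).$$
Let $u_k$ be the mean of the vectors $v^t$, and let $\bar x_k$ be the mean of the points $x^t$.
4. Run the rule again for $T$ steps, now with
$$z^t=Z\Big(\sum_{i=0}^kc_i^tu_i\Big),\qquad \ell_i^t=(u_i,z^t).$$
Let $s_{k+1}$ be the mean of the vectors $z^t$, and let $\bar c$ be the mean of the weights $c^t$.
5. If $s_{k+1}$ solves the system of inequalities
$$(u_i,s_{k+1})\ge\beta,\qquad i=0,\dots,k, \tag{20}$$
increase $k$ by one and go to step 2. Otherwise, return $y^+=\sum_i\bar c_i\bar x_i$.

**Lemma 4.** *Algorithm 2 stops with $k\le1+\exp(1+2\pi/\beta)$, and $\|y^+-x^*\|_H\le\Delta/2$.*

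**Proof of Lemma 4.** By (16), $1/B\le\|v^t\|_*\le1$ and $\|z^t\|_H\le1$. Hence, $\|u_i\|_*\le1$ and $\|s_j\|_H\le1$, and all losses lie in $[-1,1]$. The last term in (19) is at most $\beta/\tau$.

In step 3, (19) shows that the mean of $(v^t,x^t-y_j)$ is at most $\beta\Delta$ for each $j\le k$. By (3), $(v^t,x^t-x^*)\ge\|x^t-x^*\|_H/(MB)$. Averaging and using the convexity of the norm, we obtain

$$(u_k,y_j-x^*)\ge\frac{\|\bar x_k-x^*\|_H}{MB}-\beta\Delta,\qquad 0\le j\le k. \tag{21}$$

In step 4, (16) and (19) give

$$\min_{i\le k}(u_i,s_{k+1})\ge\frac{\|\bar u\|_*}B-\beta,\qquad \bar u=\sum_i\bar c_iu_i. \tag{22}$$

Suppose that the algorithm stops. Then (22) implies $\|\bar u\|_*\le2B\beta$. Take (21) with $j=0$ for all the completed rounds, and average with the weights $\bar c_i$. This gives

$$\frac{\|y^+-x^*\|_H}{MB}\le(\bar u,y-x^*)+\beta\Delta\le3B\beta\Delta.$$

Thus $\|y^+-x^*\|_H\le3\Delta/8$.

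Now suppose that (20) holds in rounds $0,\dots,K$, where $K\ge2$. The right side of (21) is at least $-\beta\Delta$. For $j\le i$, it follows that $\tau\Delta(u_i,s_j)\le(1+\beta)\Delta$. Therefore,

$$(u_i,s_j)\le\beta/2\ \text{ for } j\le i,\qquad (u_i,s_j)\ge\beta\ \text{ for } j>i.$$

Pairing the terms $(i,j)$ and $(j,i)$, we find

$$\sum_{\substack{1\le i,j\le K\\ i\ne j}}\frac{(u_i,s_j)}{j-i}\ge\frac\beta2\sum_{d=1}^{K-1}\frac{K-d}d\ge\frac\beta2K(\ln K-1).$$

Hilbert's inequality [21] states that the matrix with entries $1/(j-i)$ and zero diagonal has operator norm at most $\pi$. Apply it to each coordinate of $H^{-1/2}u_i$ and $H^{1/2}s_j$, and use the Cauchy–Schwarz inequality. The same sum is then at most $\pi K$. Hence, $K\le\exp(1+2\pi/\beta)$. □

The following theorem is the main result.

**Theorem 1.** *For every $M>1$, there is a constant $C=C(M)$ with the following property. Let (2) and one of Assumptions 1–3 hold, and let $M_*$ be given by (4). For every $0<\varepsilon<1$, a deterministic method given $x_0,M,\sigma,R,\varepsilon$ finds a point $x$ with $\|x-x^*\|\le\varepsilon R$ using at most*

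$$\sigma^{\gamma(M_*)}\,e^{C\sqrt{\ln\sigma}}\,\ln\frac2\varepsilon \tag{23}$$

*oracle calls. It stores at most $e^{C\sqrt{\ln\sigma}}$ vectors. Under Assumptions 1 and 2, it uses only the directions of the answers.*

**Proof of Theorem 1.** Start from $y=x_0$ and $\Delta=\sigma M_1\nu_pR$. By (2) and (5), $\Delta\ge\|x_0-x^*\|_H$. Apply Algorithm 2 repeatedly, halving $\Delta$ each time. Since $\lambda_{\min}(H)\ge\nu_p^2/\sigma^2$, after $\lceil\log_2(M_1\sigma^2/\varepsilon)\rceil$ applications the Euclidean error is at most $\varepsilon R$.

We have $1/\beta=O(1/\eta)$. By Lemma 4, each application uses $e^{O(1/\eta)}$ direct oracle calls, calls to Algorithm 1, and stored vectors. By Lemma 3, the total number of oracle calls is at most

$$\sigma^{\gamma(M_*)}\,e^{O(\eta\ln\sigma+1/\eta)}\,(\eta^{-1}\ln\sigma)^{O(1)}\ln\frac2\varepsilon.$$

The choice $\eta=\eta_0/\sqrt{\ln\sigma}$ proves (23) and the memory bound. □

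**Note 1.** *The improvement is asymptotic in $\sigma$ for fixed $M$. The constant $C(M)$ is large, and the method queries points far from $x_0$. The theorem gives no dimension-free estimate when $M$ grows with $n$. This is the case for the weighted $\ell_1$ test function of [7], for which $M=\sqrt n$ in Assumption 2.*

## 6. Lower Bounds

In this section, $\theta=\arccos(1/M)$, $q=\sin\theta$ and $\gamma=\gamma(M)$.

**Theorem 2.** *Let $N\ge1$, $n\ge2N+2$ and $T=((1+q)M\sigma)^\gamma$. For every deterministic method making $N$ calls, there is a function $f(x)=\mathcal N(x-x^*)$ satisfying (2) and Assumptions 1–3 on which the output $x$ obeys*

$$\|x-x^*\|\ge\left(\frac{T-1}{T+1}\right)^NR. \tag{24}$$

*This holds even if each call returns the value of $f$ and a subgradient. In particular, accuracy $\varepsilon R$ in all dimensions requires at least $\frac12(T-1)\ln(1/\varepsilon)$ such calls.*

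A comparison can be simulated by two such calls. Theorems 1 and 2 therefore determine the optimal deterministic exponent under Assumptions 2 and 3.

**Proof of Theorem 2.** Put $a=1-q$, $b=\sigma^2(1+q)$ and $\rho=(T-1)/(T+1)$. Note that $T=(b/a)^{\gamma/2}$. Define

$$\Phi(\zeta)=\frac{a-b\chi}{1-\chi},\qquad \chi=\left(\frac{1-\zeta}{1+\zeta}\right)^{2/\gamma}.$$

This function is meromorphic in the unit disk and continuous up to the circle. Its only pole is simple and lies at $0$, and $\Phi(\rho)=0$.

Let us show that for every boundary value $d=\Phi(\zeta)$, $|\zeta|=1$, there is $\lambda\in[1,\sigma^2]$ with $|d-\lambda|\le q\lambda$. This inequality is equivalent to

$$\lambda/M^2+|d|^2/\lambda\le2\operatorname{Re}d. \tag{25}$$

For $d=a$ and $d=b$, take $\lambda=1$ and $\lambda=\sigma^2$. Otherwise, the number $(d-a)/(b-d)=-\chi$ has argument $\pm\theta$. The angles at $a$ and $b$ of the triangle with vertices $a,b,d$ then sum to $\theta$, so $|\arg(d-a)|\le\theta$. Hence, $|d-a-t|\le qt$ for $t=M|d-a|$, and (25) holds with $\lambda=1+t\ge1$.

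The substitution $d\mapsto ab/d$ preserves the condition on the argument. Together with $\lambda\mapsto\sigma^2/\lambda$, it also preserves (25). Thus (25) also has a positive solution $\lambda\le\sigma^2$. Its positive solutions form an interval, which must therefore meet $[1,\sigma^2]$.

Let $\lambda(\zeta)$ minimize the left side of (25) over $[1,\sigma^2]$. This function is continuous on the circle, and

$$|\Phi(\zeta)-\lambda(\zeta)|\le q\lambda(\zeta). \tag{26}$$

Let $V_j$ be the space of real sequences $z=(z_0,z_1,\dots)$ with $z_{k+1}=\rho z_k$ for all $k\ge j$. Equip $V=V_N$ with the $\ell_2$ scalar product. An orthonormal basis of $V$ consists of the coordinate vectors $e_0,\dots,e_{N-1}$ and the normalized geometric tail $e_N$. Define

$$P_jz=(z_0,\dots,z_j,\rho z_j,\rho^2z_j,\dots),\qquad 0\le j\le N.$$

Identify $z$ with the function $\sum_k z_k\zeta^k$, and let $\|z\|_\lambda^2$ be the mean of $\lambda|z|^2$ over the circle. Then $\|z\|\le\|z\|_\lambda\le\sigma\|z\|$. We claim that

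$$\|P_jz\|_\lambda\le M\|z\|_\lambda. \tag{27}$$

Put $z'=P_jz$ and $z''=z-z'$. Then $z'=S(\zeta)/(1-\rho\zeta)$ for a polynomial $S$ of degree at most $j$, and $z''$ is divisible by $\zeta^{j+1}$. On the circle,

$$z''\,\overline{z'}\,\Phi=z''(\zeta)S(1/\zeta)\cdot\frac{\zeta\Phi(\zeta)}{\zeta-\rho}.$$

The right side is holomorphic in the disk and vanishes at $0$, so its mean is zero. By (26), the mean of $\lambda z''\overline{z'}$ is at most $q\|z'\|_\lambda\|z''\|_\lambda$ in absolute value. Hence, $\|z\|_\lambda^2\ge(1-q^2)\|z'\|_\lambda^2$, which is (27).

For a linear isometry $Q:V\to R^n$, put $x^\perp=x-QQ^Tx$ and

$$\|x\|_H^2=\|Q^Tx\|_\lambda^2+\|x^\perp\|^2,\qquad \mathcal N(x)=\frac1M\max_{0\le j\le N}\left(\|P_jQ^Tx\|_\lambda^2+\|x^\perp\|^2\right)^{1/2}.$$

The spectrum of $H$ lies in $[1,\sigma^2]$. Since $P_N$ is the identity on $V$, (27) gives $\|x\|_H/M\le\mathcal N(x)\le\|x\|_H$. Assume that $x_0=0$, and put $x^*=Qz^*$, where $z_k^*=R\sqrt{1-\rho^2}\,\rho^k$. Then $\|x^*\|=R$ and $(z^*,e_N)=R\rho^N$, and all the assumptions hold.

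We construct $Q$ during the run. Let $y_0,\dots,y_{N-1}$ be the queries and $y_N$ the output. After seeing $y_j$, choose a unit vector $Qe_j$ orthogonal to $y_0,\dots,y_j$ and to $Qe_0,\dots,Qe_{j-1}$. This is possible because $n\ge2N+2$.

For $j<N$, the vectors $z=Q^T(y_j-x^*)$ and $y_j^\perp$ do not depend on later choices, and $z\in V_j$. Since $P_iz=z$ for $i\ge j$, the maximum defining $\mathcal N(y_j-x^*)$ is attained at some $i\le j$. The quantity $\|P_iz\|_\lambda$ depends only on $z_0,\dots,z_i$. The gradient of this active term is therefore a combination of $Qe_0,\dots,Qe_i$ and $y_j^\perp$. Thus the oracle can return the value and a subgradient consistently with all later choices.

Finally, $y_N$ is orthogonal to $Qe_N$, so $\|y_N-x^*\|\ge R\rho^N$. The last assertion follows from $\ln(1/\rho)\le2/(T-1)$. □

The family of methods in [7] does not attain this exponent in the worst case, although it coincides with the CGM on quadratics.

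**Theorem 3.** *Let $1\le N<(M^2-1)\sigma^2$ and $n\ge N+1$. There is a function satisfying (2) and Assumptions 1–3 on which Algorithm 2 of [7], with an admissible choice of subgradients, remains at $x_0\ne x^*$ for $N$ iterations. This holds for all parameters $\alpha_k\in[0,1]$ and all restart rules.*

**Proof of Theorem 3.** Let $x_0-x^*=Rp$ and $H=I-(1-\sigma^{-2})pp^T$. Choose unit vectors $w_0,\dots,w_N$ orthogonal to $p$ with $(w_i,w_j)=-1/N$ for $i\ne j$. Put

$$g_i=\frac p{M\sigma}+qw_i,\qquad f(x)=\max\left\{\frac{\|x-x^*\|_H}M,\ \max_i|(g_i,x-x^*)|\right\}.$$

Then $\|g_i\|_*=1$, so the assumptions hold. Every $g_i$ is a subgradient at $x_0$, and $(g_i,g_j)=(M\sigma)^{-2}-q^2/N<0$ for $i\ne j$.

Suppose that $x_k=x_0$ for some $k<N$, and that the vector $s_k$ of that algorithm is a non-negative combination of $g_0,\dots,g_{k-1}$. Then $(s_k,g_k)\le0$, so $g_k$ is an admissible subgradient. The update in step 5 of that algorithm adds non-negative multiples of $g_k$ and $g_{k-1}$, and it gives $(s_{k+1},g_k)=1$. Also, $(s_{k+1},g_N)<0$. Hence, $x_0$ is the unique minimum of $f$ on the search line, and $x_{k+1}=x_0$. A restart sets $s_k=0$ and preserves the induction hypothesis. □

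## 7. Conclusions

We showed that subgradient directions alone allow a dimension-free exponent below 2 in the elongation $\sigma$, provided that they satisfy a fixed angle condition everywhere in some unknown Euclidean metric. For spheres of a nearly Euclidean norm, and for nearly ellipsoidal convex level surfaces when comparisons are allowed, the optimal deterministic exponent is $\pi/(\pi-\arccos(1/M))$. In these cases, subgradient lengths and function values do not improve the exponent.

Under Assumption 1 alone, we have placed the optimal exponent only between $\gamma(M)$ and $\gamma(M_*)$. Its exact value remains open, as do randomized lower bounds and the removal of the factor $e^{C\sqrt{\ln\sigma}}$. The results are theoretical, and the method has not been tested numerically.
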